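\documentclass[12pt]{amsart}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theo}{Theorem}[section]
\newtheorem{coro}[theo]{Corollary}
\newtheorem{lem}[theo]{Lemma}
\newtheorem{Rq}[theo]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Tr}{{\rm Tr}\,}
\newcommand{\HS}{{\rm HS}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\title{The limits of greedy extraction of a basis inside a matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Given an $n\times m$ matrix with orthonormal rows, greedy algorithms find $n$ columns whose inverse has squared norm $O(nm)$, while $m$ is conjectured to be attainable. We show that no choice of potential closes this gap. For large $n$ and $n^6\le m\le e^{\sqrt n}$, we construct a random matrix which always contains a basis with value $O(m)$, and on which every greedy rule gets at least $nm/(\log m)^C$ with high probability. Here a greedy rule may score a candidate by any function of its Gram matrix with the columns already chosen. The same holds for greedy removal on the complementary matrix. This is derived from a trade-off for Gaussian matrices with $2n\le m\le e^{\sqrt n}$, sharp up to powers of $\log m$: to improve the Gluskin--Olevskii bound by a factor $k$, one must exchange about $k^2$ columns of the basis found by any pivoting rule. We also bound the improvement available to any rule which is stable under resampling of the Gaussian columns.
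\end{abstract}

\maketitle

\section{Introduction}

All matrices are real. We write $\Vert U\Vert$ for the operator norm of $U$, $\Vert U\Vert_{\HS}$ for its Hilbert--Schmidt norm and $U^+$ for its pseudoinverse. The singular values of a matrix with no more columns than rows are listed in \emph{increasing} order, $s_1\le s_2\le\cdots$. If $U$ is $n\times m$ and $\sigma\subset\{1,\ldots,m\}$, then $U_\sigma$ consists of the columns indexed by $\sigma$. Norms of $U_\sigma^{-1}$ are infinite when $U_\sigma$ is singular. The orthogonal projection onto a subspace $V$ is $P_V$. The letters $c,C$ denote positive universal constants which may change from line to line. In all our results, $n$ is larger than a universal constant and
$$
2n\le m\le e^{\sqrt n},\qquad L:=\log m .
$$

The problem of choosing a well invertible basis among the columns of a matrix appears in interpolation, low rank approximation and experimental design. The reference estimate is the following \cite{GO}.

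\begin{theo}[Gluskin--Olevskii]\label{GO}
Every $n\times m$ matrix $U$ of rank $n$ has a set $\sigma$ of $n$ columns with
$$
\Vert U_\sigma^{-1}\Vert_{\HS}^2\le (m-n+1)\,\Tr (UU^t)^{-1}.
$$
\end{theo}

Such a basis can be found by removing columns greedily, as shown by de Hoog--Mattheij \cite{dHM} and Avron--Boutsidis \cite{AB}. Youssef \cite{Y} extended this procedure to summands of arbitrary rank and to extractions which keep a fixed block. Other sequential methods use the trace of the inverse while adding columns \cite{O}, a barrier function \cite{KO1}, interlacing polynomials \cite{XX} or volume sampling \cite{AB,KO2}.

When $UU^t=Id$, all these methods bound $\Vert U_\sigma^{-1}\Vert^2$ by a quantity of order $n(m-n)$, which is also the classical bound for a submatrix of maximal volume \cite{HP}. Goreinov, Tyrtyshnikov and Zamarashkin \cite{GTZ} conjectured that some basis satisfies $\Vert U_\sigma^{-1}\Vert^2\le m$. The case $n=2$ was recently settled by Sengupta--Pautov \cite{SP}; see \cite{Sun} for the present state of the problem, including its failure for complex matrices. We know of no general improvement of either bound by a power of $\min(n,m-n)$.

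It is natural to hope that a better potential would give such an improvement. Our aim is to show that this is impossible, and to measure how much more is needed. Bad inputs for a particular rule are classical, for instance Kahan's matrix for QR with column pivoting. We are not aware of an earlier result which treats all potentials at once.

Let $G$ be an $n\times m$ standard Gaussian matrix with columns $(g_i)_{i\le m}$. For $G$, the right side in Theorem~\ref{GO} is typically of order $n$. We define the \emph{gain} of a set $\sigma$ of size $n$ by
$$
\gamma(\sigma)=\max\left(\frac{n}{\Vert G_\sigma^{-1}\Vert_{\HS}^2},\ \frac{\sqrt n}{\Vert G_\sigma^{-1}\Vert}\right).
$$
An upper bound on the gain is thus a lower bound on both norms. With high probability all singular values of $G$ are of order $\sqrt m$. So the conjecture of \cite{GTZ}, applied to $(GG^t)^{-1/2}G$, asks for a gain of order $\sqrt n$.

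A \emph{pivoting rule} chooses distinct indices $p_1,\ldots,p_n$ one after another. It knows the norms of all columns from the start. After choosing $p_a$, it learns $\langle g_{p_a},g_i\rangle$ for every $i\le m$. Each choice is an arbitrary measurable function of this information and of an independent random seed. There is no restriction on computing time. Our main result is the following.

\begin{theo}\label{main}
Let $\pi=\{p_1,\ldots,p_n\}$ be the output of a pivoting rule on $G$. With probability at least $1-1/m$, every set $\sigma$ of size $n$ satisfies
$$
\gamma(\sigma)\le L^C\sqrt{1+\vert\sigma\setminus\pi\vert}.
$$
In particular, $\Vert G_\pi^{-1}\Vert_{\HS}^2\ge\Vert G_\pi^{-1}\Vert^2\ge n/L^C$.
\end{theo}

Since the estimate holds for all $\sigma$ at once, it still applies if the rule is followed by exchanges chosen with full knowledge of $G$. Already for $\pi=\{1,\ldots,n\}$, the square root cannot be improved.

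\begin{theo}\label{exist}
Let $1\le D\le n$. Consider the $2^D$ sets which consist of $\{1,\ldots,n-D\}$ and one index from each pair $\{n-D+i,n+i\}$, $i\le D$. With probability at least $9/10$, one of them satisfies
$$
\Vert G_\sigma^{-1}\Vert_{\HS}^2\le Cn/\sqrt D\qquad\text{and}\qquad \Vert G_\sigma^{-1}\Vert^2\le Cn/D .
$$
\end{theo}

Taking $D=n$, bases of the conjectured quality exist in $G$, up to a constant. All of them differ from the output of the pivoting rule in at least $n/L^C-1$ columns. In Section~2 we transfer the lower bound for $\pi$ to matrices with orthonormal rows, where it applies to the algorithm of \cite{Y}.

Our last result allows rules which see the whole matrix. A \emph{selection rule} assigns to each matrix a probability distribution on sets of size $n$. Let $G^\varepsilon$ be obtained from $G$ by resampling each column independently with probability $\varepsilon$. In the spirit of \cite{VY}, we say that the rule has \emph{sensitivity} $s\ge1$ if for every $\varepsilon\in(0,1)$, its outputs $\sigma$ on $G$ and $\sigma'$ on $G^\varepsilon$ can be coupled, given the two matrices, so that $\E\vert\sigma\setminus\sigma'\vert\le s\varepsilon n$.

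\begin{theo}\label{stable}
The output $\sigma$ on $G$ of a rule with sensitivity $s$ satisfies, with probability at least $1-1/L$,
$$
\gamma(\sigma)\le L^C\min\left(s,(sn)^{1/4}\right).
$$
\end{theo}

Thus a rule which reaches the conjectured bound up to a constant, with constant probability, has sensitivity at least $n/L^C$. Exhaustive search among the sets of Theorem~\ref{exist} has sensitivity $2D$. Hence Theorem~\ref{stable} is sharp up to logarithms for $s$ of order $1$ and of order $n$; we do not know whether it is sharp in between. These theorems concern the stated classes of rules. They do not decide the conjecture of \cite{GTZ}, and they do not exclude all polynomial time algorithms.

Section~2 contains the consequences for greedy algorithms. Theorems~\ref{main} and~\ref{stable} are proved in Sections~3 and~4, and Theorem~\ref{exist} in the Appendix.

\section{Derived results}

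Let $(u_i)_{i\le m}$ be the columns of a matrix. A \emph{greedy rule}, having picked $p_1,\ldots,p_a$, gives a score to each remaining index $i$ and picks the index of least score, the smallest one in case of a tie. The score is any measurable function of
$$
p_1,\ldots,p_a,i,\qquad\text{the Gram matrix of }(u_{p_1},\ldots,u_{p_a},u_i),\qquad\text{an independent seed.}
$$
This includes every potential which is a function of the spectrum of $\sum_{b\le a}u_{p_b}u_{p_b}^t+u_iu_i^t$. Examples are the volume, the trace of the pseudoinverse, barrier functions, and the roots of any polynomial computed from the characteristic polynomial. Sampling with weights of this form is also included: take as scores independent exponential variables divided by the weights.

\begin{theo}\label{forward}
Suppose that $m\ge n^6$. There is a random $n\times m$ matrix $U$ with $UU^t=Id$ such that:
\begin{enumerate}
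\item $U$ always has a basis $\sigma$ with $\Vert U_\sigma^{-1}\Vert^2\le Cm$ and $\Vert U_\sigma^{-1}\Vert_{\HS}^2\le Cm\sqrt n$;
\item for every greedy rule, with probability at least $1-3/m$, the set $\pi$ of its first $n$ picks satisfies
$$
\Vert U_\pi^{-1}\Vert_{\HS}^2\ge\Vert U_\pi^{-1}\Vert^2\ge nm/L^C .
$$
\end{enumerate}
\end{theo}

\begin{proof}
Put $h=\lfloor m/(2n)\rfloor$ and $m_0=m-nh\ge m/2$, and let $G$ be an $n\times m_0$ Gaussian matrix. Condition on the event that the singular values of $G$ lie within $2\sqrt n$ of $\sqrt{m_0}$ and that the conclusion of Theorem~\ref{exist} holds with $D=n$. By \eqref{DS} below, this event has probability at least $4/5$. Set
$$
\mu=(\sqrt{m_0}+2\sqrt n)^2,\qquad \Delta=Id-GG^t/\mu .
$$
Then $m/2\le\mu\le2m$, and $\Delta$ is positive semidefinite with $\Vert\Delta\Vert\le8\sqrt{n/m_0}\le12n^{-5/2}$. Let $U$ consist of $G/\sqrt\mu$ followed by $h$ copies of $(\Delta/h)^{1/2}$. Clearly $UU^t=Id$, and the first assertion holds.

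Each added column has squared norm at most $36n^{-3/2}/m\le 1/(nm)$. If the rule picks one of them, then $\Vert U_\pi^{-1}\Vert^2\ge nm$. Otherwise it makes the same picks as it would if only the first $m_0$ indices were allowed. That restricted rule is a pivoting rule for $G$, so Theorem~\ref{main} applies. After conditioning, its failure probability is at most $5/(4m_0)\le3/m$.
\end{proof}

The same construction handles rules which pick the columns to be removed.

\begin{coro}\label{backward}
Suppose that $m\ge n^6$. There is a random $(m-n)\times m$ matrix $V$ with $VV^t=Id$ which always has a basis satisfying the two bounds in Theorem~\ref{forward}(1), and which has the following property. For every greedy rule, with probability at least $1-3/m$, the square matrix left after removing its first $n$ picks has an inverse of squared operator norm at least $nm/L^C$.
\end{coro}

\begin{proof}
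Choose $V$ with orthonormal rows such that $V^tV=Id-U^tU$. A Gram matrix of columns of $V$ is then a function of the corresponding Gram matrix for $U$, so a greedy rule for $V$ is a greedy rule for $U$. For $\vert\sigma\vert=n$, the eigenvalues of $V_{\sigma^c}V_{\sigma^c}^t=Id-V_\sigma V_\sigma^t$ are those of $Id-V_\sigma^tV_\sigma=U_\sigma^tU_\sigma$, together with $m-2n$ ones. Apply Theorem~\ref{forward}.
\end{proof}

\begin{Rq}
For this matrix, Theorem~\ref{GO} gives $(n+1)(m-n)$. The algorithms of \cite{dHM,AB,Y} remove a column $v_i$ for which $\Tr(Id-\sum_{b\le a}v_{p_b}v_{p_b}^t-v_iv_i^t)^{-1}$ is small. Taking the best such column, or the first one below a threshold, is a greedy rule. So in these dimensions their guarantee is optimal up to $L^C$, and it remains so if the trace of the inverse is replaced by any other function of the spectrum.
\end{Rq}

\section{Proof of Theorem~\ref{main}}

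When $j$ choices remain, there are at most $e^{jL}$ ways to make them. An abnormal behaviour of $\ell$ singular values has probability about $e^{-c\ell^2}$. We can therefore take a union bound over all futures of the rule, as long as we only describe the situation with $\ell\gg\sqrt{jL}$ choices left. Iterating this takes $O(\log\log n)$ steps, and each of them loses a constant factor.

We use two estimates for standard Gaussian matrices. If $Z$ is $d\times d$ and $1\le\ell\le d/2$, a theorem of Szarek \cite{Sz} (see also \cite{Wei}) gives
\begin{equation}\label{Sz}
\PP\left(c\ell/\sqrt d\le s_\ell(Z)\le C\ell/\sqrt d\right)\ge1-Ce^{-c\ell^2}.
\end{equation}
If $\Gamma$ is $p\times r$ with $p\ge r$, then for $u>0$ \cite{DS},
\begin{equation}\label{DS}
\PP\left(\max_i\vert s_i(\Gamma)-\sqrt p\vert\le\sqrt r+u\right)\ge1-2e^{-u^2/2}.
\end{equation}
Recall that if $A$ is obtained from $M$ by deleting $t$ columns, then $s_i(M)\le s_i(A)\le s_{i+t}(M)$ by interlacing. Finally, the definition of the gain shows that for $K\ge1$,
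\begin{equation}\label{gain}
s_\ell(G_\sigma)\le K\ell/\sqrt n\quad\Longrightarrow\quad\gamma(\sigma)\le K^2\ell .
\end{equation}

\begin{lem}\label{most}
{\rm(i)} Let $\Gamma$ be $p\times r$ Gaussian with $p\ge4r$. With probability at least $1-Ce^{-cpr}$, at least $7r/8$ of its singular values lie in $[\sqrt p/4,2\sqrt p]$.

{\rm(ii)} Let $V\subset\R^N$ have dimension at least $N/8$, and let $F$ be a uniformly distributed subspace of dimension $r\le N/32$. With probability at least $1-Ce^{-cNr}$, we have $\Vert P_Vy\Vert\ge\Vert y\Vert/25$ on a subspace of $F$ of dimension at least $3r/4$.
\end{lem}

\begin{proof}
(i) We may assume that $p$ is large. By \eqref{DS}, the matrices with all singular values in $[\sqrt p/3,5\sqrt p/3]$ have Gaussian measure at least $1/2$. By Mirsky's inequality, a matrix which violates the conclusion is at Hilbert--Schmidt distance at least $\sqrt{r/8}\cdot\sqrt p/12$ from this set. Gaussian concentration gives the claim.

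(ii) Realize $F$ as the range of an $N\times r$ Gaussian matrix $\Gamma$. By (i), each of the inequalities $\Vert\Gamma u\Vert\le2\sqrt N\Vert u\Vert$ and $\Vert P_V\Gamma u\Vert\ge\frac14\sqrt{N/8}\,\Vert u\Vert$ holds on a subspace of dimension at least $7r/8$. Take the image under $\Gamma$ of their intersection.
\end{proof}

Since the rule knows the norms of the columns, we need the next lemma for vectors on a sphere.

\begin{lem}\label{sphere}
Let $1\le\ell\le j/100$, and let $Z$ have independent columns which are uniform on the sphere of radius $\sqrt j$ in $\R^j$. Each of the following holds with probability at least $1-\exp(Cj\log j-c\ell^2)$.

{\rm(i)} Suppose that $Z=[Z_1\ Z_2]$, where the blocks have $j-\ell$ and $\ell$ columns. Fix $V\subset\R^{j-\ell}$ of dimension at least $j/8$. Then $P_VZ_1^+Z_2$ has at least $\ell/2$ singular values which are at least $c\sqrt{j/\ell}$.

{\rm(ii)} Suppose that $Z$ has $N$ columns, $j\le N\le2j$. Fix $V\subset E\subset\R^N$ with $\dim E=j$ and $\dim V\ge j/8$. Then $\Vert Zy\Vert\le C\ell j^{-1/2}\Vert P_Vy\Vert$ on an $\ell$-dimensional subspace of $E$.
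\end{lem}

\begin{proof}
Multiply the columns of $Z$ by independent factors to get a standard Gaussian matrix $\widetilde Z=Z\Theta$, with $\Theta$ diagonal and independent of $Z$. Let $\Omega$ be the event that all columns of $\widetilde Z$ have norms in $[\sqrt j,\sqrt j+1/j]$. It is independent of $Z$ and has probability at least $(c/j)^{2j}$. It is therefore enough to show that, outside an event of probability $Ce^{-c\ell^2}$, the event $\Omega$ implies the conclusion. On $\Omega$ we have
$$
\Vert\Theta-Id\Vert\le j^{-3/2},\qquad\Vert\widetilde Z-Z\Vert\le\sqrt{2/j}.
$$
Each probabilistic statement below fails with probability at most $Ce^{-c\ell^2}$.

(i) By \eqref{Sz}, $s_{4\ell}(\widetilde Z_1)\le s_{5\ell}(\widetilde Z)\le C\ell/\sqrt j$. The coordinates of $\widetilde Z_2$ along the first $4\ell$ left singular vectors of $\widetilde Z_1$ form a $4\ell\times\ell$ Gaussian matrix. By Lemma~\ref{most}(i), $X=\widetilde Z_1^+\widetilde Z_2$ therefore has $r=\lceil7\ell/8\rceil$ singular values which are at least $c\sqrt{j/\ell}$.

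The law of $X$ is invariant under rotations on the left. So the span of the left singular vectors for its $r$ largest singular values is uniformly distributed. Lemma~\ref{most}(ii) gives a subspace of $\R^\ell$ of dimension at least $3r/4\ge\ell/2$ on which
$$
\Vert Xy\Vert\ge c\sqrt{j/\ell}\,\Vert y\Vert,\qquad\Vert P_VXy\Vert\ge\Vert Xy\Vert/25 .
$$
If $\Theta_1,\Theta_2$ are the two blocks of $\Theta$, then $Z_1^+Z_2\Theta_2=\Theta_1X$. On $\Omega$ we get $\Vert P_VZ_1^+Z_2\Theta_2y\Vert\ge(1/25-j^{-3/2})\Vert Xy\Vert$ for these $y$, which proves (i).

(ii) The restriction of $\widetilde Z$ to $E$ is a $j\times j$ Gaussian matrix. The span of its first $2\ell$ right singular vectors is uniformly distributed in $E$. On this span, $\Vert\widetilde Zy\Vert\le C\ell j^{-1/2}\Vert y\Vert$ by \eqref{Sz}, and on $\Omega$ the same holds for $Z$. Now apply Lemma~\ref{most}(ii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
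Suppose that $j$ choices remain, and let $B=\{p_1,\ldots,p_{n-j}\}$. Let $\mathcal F_j$ be the $\sigma$-field generated by the seed, the information received so far and the vectors $(g_i)_{i\in B}$. For $i\notin B$, let $w_i\in\R^m$ be the vector equal to $1$ at $i$, to $-G_B^+g_i$ on $B$ and to $0$ elsewhere. Then $Gw_i$ is the component of $g_i$ orthogonal to the range of $G_B$. Both $w_i$ and $\rho_i=\Vert Gw_i\Vert$ are $\mathcal F_j$-measurable. Put
$$
\bar w_i=\frac{\sqrt j}{\rho_i}\,w_i,\qquad z_i=G\bar w_i .
$$
For a set $I$ disjoint from $B$, we write $W_I$, $\overline W_I$ and $Z_I$ for the matrices with these columns.

\smallskip
\emph{The conditional law.} Given $\mathcal F_j$, the $z_i$ are independent and uniform on the sphere of radius $\sqrt j$ in a space of dimension $j$. Indeed, fix a possible sequence of $n-j$ pivots. Condition on the seed, on these columns, on their inner products with all columns and on all norms. The assertion then follows from rotation invariance, and these data determine whether the rule chooses that sequence.

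It follows that, as long as $i$ is not chosen, the next step multiplies $\rho_i^2$ by a factor whose conditional law is ${\rm Beta}(\frac{j-1}2,\frac12)$. After $i$ is chosen, continue the process with auxiliary independent factors. It starts from a $\chi^2_n$ variable, so it has law $\chi^2_j$ when $j$ choices remain. Hence for each $j$, with probability at least $1-2me^{-cj}$,
\begin{equation}\label{radii}
j/2\le\rho_i^2\le2j\qquad\text{for all }i\notin B .
\end{equation}

\smallskip
\emph{The iteration.} Consider the following $\mathcal F_j$-measurable property.
\begin{quote}
$H(j,\Phi)$: for every $I$ of size $j$ disjoint from $B$, the matrix $W_I$ has at least $j/2$ singular values which are at least $\sqrt\Phi$.
\end{quote}
At the start the $w_i$ are the coordinate vectors, so $H(n,1)$ holds. We claim that if $H(j,\Phi)$ and \eqref{radii} hold and $\ell\le j/100$, then
\begin{equation}\label{step}
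\PP\left(H(\ell,c\Phi j/\ell)\mid\mathcal F_j\right)\ge1-\exp(CjL-c\ell^2).
\end{equation}

Fix disjoint sets $B',I$ outside $B$, of sizes $j-\ell$ and $\ell$. By our hypotheses, there is a subspace $V_0\subset\R^{B'\cup I}$ of dimension at least $j/2$ such that
$$
\Vert\overline W_{B'\cup I}\,v\Vert\ge\sqrt{\Phi/2}\,\Vert P_{V_0}v\Vert\qquad\text{for all }v .
$$
The space $V=V_0\cap\R^{B'}$ is determined by $\mathcal F_j$ and has dimension at least $j/8$. Apply Lemma~\ref{sphere}(i) to $V$ and $X=Z_{B'}^+Z_I$. There are at most $m^j$ pairs $(B',I)$, so its conclusion holds for all of them with the probability in \eqref{step}.

Now let $B'$ be the set of the next $j-\ell$ pivots, and let $W_I'$ be the matrix which replaces $W_I$ after they are chosen. Let $\Lambda$ be diagonal with entries $(\sqrt j/\rho_i)_{i\in I}$. Then
$$
W'_I\Lambda=\overline W_I-\overline W_{B'}X .
$$
Indeed, the columns on both sides agree outside $B\cup B'$, and their images under $G$ are orthogonal to the range of $G_{B\cup B'}$. Consequently $\Vert W'_I\Lambda y\Vert\ge\sqrt{\Phi/2}\,\Vert P_VXy\Vert$ for all $y$. Since $\Vert\Lambda\Vert\le\sqrt2$, this proves \eqref{step}.

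Fix $D\in\{0,\ldots,n\}$ and put $j_*=\lceil4D+L^4\rceil$. Start from $j=n$, and as long as $j>100j_*$, replace $j$ by $\ell=\max(\lceil j^{2/3}\rceil,j_*)$. At each step $\ell\le j/100$ and $\ell^2\ge jL^{4/3}$, so the error in \eqref{step} is at most $e^{-jL}$. There are at most $C\log L$ steps. We end with a value $j$ such that
\begin{equation}\label{end}
j\le100j_*,\qquad j=n\ \text{ or }\ j\ge j_*,\qquad H(j,\Phi)\text{ holds with }\Phi=\frac{n}{jL^C}.
\end{equation}

\smallskip
\emph{The last step.} For this value of $j$, fix a set $\sigma$ of size $n$ with $d=\vert B\setminus\sigma\vert\le D$. Then $d\le j/4$; this also holds when $j=n$, since $B$ is then empty. The set $I=\sigma\setminus B$ has $j+d$ elements. Choose a subspace $E\subset\R^I$ of dimension $j$ on which $\overline W_Iy$ vanishes at the coordinates in $B\setminus\sigma$.

As before, $\Vert\overline W_Iy\Vert\ge\sqrt{\Phi/2}\,\Vert P_{V_0}y\Vert$ for a subspace $V_0$ of dimension at least $j/2$. The space $V=V_0\cap E$ has dimension at least $j/4$. Apply Lemma~\ref{sphere}(ii) with $\ell=\lceil C_0\sqrt{jL}\rceil$, where $C_0$ is a large constant. This is allowed because $j\ge L^2$. There are at most $m^{3j}$ choices of $\sigma$, so the conclusion holds for all of them with conditional probability at least $1-e^{-jL}$.

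For $y\in E$, the vector $x=\overline W_Iy$ is supported on $\sigma$, and $Gx=Z_Iy$. Since $\overline W_I$ is injective, the min-max principle and \eqref{end} give
$$
s_\ell(G_\sigma)\le\frac{C\ell}{\sqrt{j\Phi}}\le\frac{L^C\ell}{\sqrt n}.
$$
By \eqref{gain}, $\gamma(\sigma)\le L^C\sqrt{1+D}$. This covers every $\sigma$ with $\vert\sigma\setminus\pi\vert\le D$, because $B\subset\pi$.

All the values of $j$ that we used are at least $L^2$. Summing over the steps and over $D$, the total failure probability is at most $Cn(\log L)\,me^{-cL^2}\le1/m$.
\end{proof}

\section{Proof of Theorem~\ref{stable}}

The strategy comes from overlap gap arguments \cite{Gam}. We use forbidden sequences of sets which each bring many new elements, as in \cite{Wein}, and we condition on the output for one of two correlated inputs, as in \cite{HS}. The first lemma says that fresh columns are unlikely to play the role of typical columns in a basis of large gain.

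\begin{lem}\label{fit}
Let $1\le\tau\le\min(k/8,n/2)$ be an integer. For disjoint sets $S,T$ of sizes $n-\tau$ and $\tau$, there is an event, written ``$T$ fits $S$'', with the following properties.

{\rm(i)} Its probability given the columns outside $T$ is at most $2e^{-\tau k/16}$.

{\rm(ii)} If $\gamma(\sigma)\ge k$, there is $\sigma^*\subset\sigma$ of size at least $n/2$ such that every $T\subset\sigma^*$ of size $\tau$ fits $\sigma\setminus T$.
\end{lem}

\begin{proof}
Let $\xi$ be the sum of the squared distances from the columns of $G_T$ to the range of $G_S$. Put
$$
\lambda=k^2/n,\qquad a_i=\lambda/s_i(G_S)^2,\qquad\eta=\lambda\Vert G_S^+G_T\Vert_{\HS}^2 .
$$
Say that $T$ fits $S$ if either $\xi\ge\tau k/2$, or if $\max a_i\le1$, $\sum a_i\ge7k/8$ and $\xi\ge\eta$.

Given the columns outside $T$, the variables $\xi$ and $\eta$ are independent. The first has law $\chi^2_{\tau^2}$, and the second is a combination of independent $\chi^2_\tau$ variables with coefficients $a_i$. Thus $\E e^{\xi/4}=2^{\tau^2/2}\le e^{\tau k/16}$. Under the stated conditions on the $a_i$, we also have $\E e^{-\eta/4}=\prod(1+a_i/2)^{-\tau/2}\le e^{-\tau k/8}$. Markov's inequality gives (i).

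For (ii), recall that $\Vert G_\sigma^{-1}\Vert_{\HS}^2=\sum_{i\in\sigma}d_i^{-2}$, where $d_i$ is the distance from $g_i$ to the span of the other columns of $G_\sigma$. If this sum is at most $n/k$, take $\sigma^*=\{i:d_i^2\ge k/2\}$. Otherwise $s_1(G_\sigma)^2\ge\lambda$, and we take $\sigma^*=\sigma$. In that case interlacing gives $a_i\le1$ and $\sum a_i\ge\lambda n/k-\tau\ge7k/8$. Applying $G_\sigma$ to the vectors $(-G_S^+g_i,1)$, $i\in T$, gives $\xi\ge\eta$.
\end{proof}

Next we show that sets with too few small singular values are locally scarce. Let $16\ell\le t\le n/8$. A set $S$ with $n-\ell\le\vert S\vert\le n$ is called \emph{$(\ell,t)$-exceptional} if
$$
s_\ell(G_S)>C_1\frac\ell t\,s_{3t}(G_S),
$$
where $C_1$ is a sufficiently large universal constant. For $\vert\sigma'\vert=n$, let $\mathcal N(\sigma')$ be the family of sets $S$ with $\vert S\vert=n-\tau$ and $\vert S\setminus\sigma'\vert\le R$. It has at most $m^{3(R+\tau)}$ members.

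\begin{lem}\label{count}
Suppose that $1\le\tau\le\ell$ and $(R+\tau)L\le c\ell^2$. With probability at least $1-m^{-n}$, every family $\mathcal N(\sigma')$ contains at most $\exp\left(CtL(1+nL/\ell^2)\right)$ sets which are $(\ell,t)$-exceptional.
\end{lem}

\begin{proof}
We first claim that for fixed $T\subset S$ with $\vert T\vert=t$,
\begin{equation}\label{fresh}
\PP\left(S\text{ is exceptional}\mid(g_i)_{i\notin T}\right)\le Ce^{-c\ell^2}.
\end{equation}
Let $A=G_{S\setminus T}$. Add $\tau$ auxiliary Gaussian columns to $G_T$ to get a matrix $Z$ with $t'=t+\tau$ columns. Let $Z_1$ be the component of $Z$ orthogonal to the range of $A$, and $Z_2$ its component along the first $t'$ left singular vectors of $A$. These are independent $t'\times t'$ Gaussian matrices.

Outside an event of probability $Ce^{-c\ell^2}$, we have $\Vert Z_1y\Vert\le C\ell\Vert y\Vert/\sqrt{t'}$ on a subspace of dimension $3\ell$, by \eqref{Sz}. By Lemma~\ref{most}(i), we also have $\Vert Z_2y\Vert\ge\sqrt{t'}\Vert y\Vert/4$ on a subspace of it of dimension $2\ell$. The vectors $x=(-A^+Zy,y)$ satisfy
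$$
\Vert[A\ Z]x\Vert=\Vert Z_1y\Vert,\qquad\Vert x\Vert\ge\Vert Z_2y\Vert/s_{t'}(A).
$$
Hence $s_\ell(G_S)\le s_{2\ell}([A\ Z])\le C(\ell/t)s_{t'}(A)\le C(\ell/t)s_{3t}(G_S)$, which proves \eqref{fresh}.

Call $S_1,\ldots,S_N$ a \emph{chain} if each $S_p$ has at least $t$ elements outside the union of the previous ones. By \eqref{fresh} and successive conditioning, a fixed chain consists of exceptional sets with probability at most $(Ce^{-c\ell^2})^N$. Take $N=\lceil C_2nL/\ell^2\rceil$ with $C_2$ large. The probability that some $\mathcal N(\sigma')$ contains such a chain is at most
$$
m^n\left(m^{3(R+\tau)}Ce^{-c\ell^2}\right)^N\le m^{-n}.
$$

It remains to check that a family of sets of size $n-\tau$ with no chain of length $N$ has at most $m^{2tN}$ members. For $N=1$ the family is empty. For $N\ge2$, fix a member $S$. At most $m^{2t}$ members $S'$ satisfy $\vert S\setminus S'\vert<t$. Each of the others avoids one of the at most $m^t$ subsets of $S$ of size $t$. Those which avoid a given subset contain no chain of length $N-1$, since $S$ could be appended to it. By induction, the family has at most $m^{2t}+m^tm^{2t(N-1)}\le m^{2tN}$ members.
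\end{proof}

\begin{proof}[Proof of Theorem~\ref{stable}]
By Theorem~\ref{main} we may assume that $s\le n$. Let $k=L^{C_3}\min(s,(sn)^{1/4})$ with $C_3$ large. We will choose $\tau\ge8L$ and $R$ below. Put $\varepsilon=4\tau/n$, let $J$ be the set of resampled indices, and let $\sigma,\sigma'$ be the coupled outputs. Then
\begin{equation}\label{far}
\PP\left(\vert\sigma\setminus\sigma'\vert>R\right)\le4s\tau/R .
\end{equation}
The set $J$ is independent of $(G,\sigma)$. When $\gamma(\sigma)\ge k$, Chernoff's bound shows that $\sigma^*\cap J$ contains a set $T$ of size $\tau$, except with probability $e^{-\tau/4}\le m^{-2}$. If moreover $\vert\sigma\setminus\sigma'\vert\le R$, then
\begin{equation}\label{event}
T\subset J,\qquad S=\sigma\setminus T\in\mathcal N(\sigma'),\qquad T\text{ fits }S .
\end{equation}
On the other hand, given $(J,G^\varepsilon,\sigma')$, the columns of $G_J$ are independent standard Gaussian vectors. So Lemma~\ref{fit}(i) remains valid under this conditioning for every $T\subset J$.

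Suppose first that $s\le n^{1/3}$, so that $k=sL^{C_3}$. Take $\tau=\lceil8L\rceil$ and $R=\tau k/(100L)$. The right side of \eqref{far} is at most $L^{-2}$. The probability that some $T\subset J$ fits some $S\in\mathcal N(\sigma')$ is at most $2m^{3R+4\tau}e^{-\tau k/16}\le m^{-2}$. This proves the theorem in this case.

Suppose now that $s>n^{1/3}$. Take
$$
\kappa=\lceil(sn)^{1/4}L^3\rceil,\qquad\tau=\lceil8L\sqrt{n/s}\rceil\le\kappa,\qquad R=\kappa^2/L^2 .
$$
The right side of \eqref{far} is at most $36/L^3$. Let $\ell_0=\lceil C\sqrt{nL}\rceil$. By \eqref{Sz} and a union bound, we may assume that $s_{\ell_0}(G_\sigma)\le C\ell_0/\sqrt n$ for all $\sigma$, at a cost of $m^{-n}$ in probability. As long as $\ell_{i-1}>10^4\kappa$, define
$$
\ell_i=\lceil\sqrt{\kappa\ell_{i-1}}\rceil,\qquad t_i=\lfloor\ell_{i-1}/4\rfloor .
$$
This stops at an index $q\le C\log L$ with $\ell_q\le10^4\kappa$. For $1\le i\le q$ we have $\ell_i\ge\kappa$, $\ell_i^2\ge\kappa t_i$ and $16\ell_i\le t_i\le n/8$.

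The set $S$ in \eqref{event} must be $(\ell_i,t_i)$-exceptional for some $i$. Otherwise, interlacing would give for every $i$
$$
s_{\ell_i}(G_\sigma)\le s_{\ell_i}(G_S)\le C_1\frac{\ell_i}{t_i}s_{3t_i}(G_S)\le5C_1\frac{\ell_i}{\ell_{i-1}}s_{\ell_{i-1}}(G_\sigma).
$$
Then $s_{\ell_q}(G_\sigma)\le L^C\ell_q/\sqrt n$, and \eqref{gain} would give $\gamma(\sigma)<k$ for $C_3$ large enough.

By Lemma~\ref{count}, except with probability $qm^{-n}$, each $\mathcal N(\sigma')$ contains at most $M=\exp(CnL^2/\kappa)$ sets which are exceptional for some $i$. Fix $T\subset J$. The family of those sets which are disjoint from $T$ is determined by $\sigma'$ and the columns outside $T$. So the probability that this family has at most $M$ members, and that $T$ fits one of them, is at most $2Me^{-\tau k/16}$. Summing over $T$ gives $2m^\tau Me^{-\tau k/16}$. This is at most $m^{-2}$, since $\tau k\ge\tau\kappa\ge nL^7/\kappa$ and $k\ge L^3$. Adding the errors, we get $\PP(\gamma(\sigma)\ge k)\le1/L$.
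\end{proof}

\section{Appendix}

We prove Theorem~\ref{exist} by a weighted second moment argument. The weight is the likelihood ratio for adding a multiple of the identity to the Gram matrix. This operation commutes with taking principal submatrices, which makes the correlations explicit.

Fix $\lambda>0$. Let $M$ be the Gram matrix of $a=n-t$ columns of $G$. Its density on positive definite matrices is proportional to $(\det M)^{(t-1)/2}e^{-\Tr M/2}$. So the law of $M+\lambda Id$ has, with respect to the law of $M$, the density
$$
f_a(M)=e^{a\lambda/2}\det(Id-\lambda M^{-1})^{(t-1)/2}\,\mathbf 1_{\{s_1(M)>\lambda\}} .
$$
We set $f_0=1$.

\begin{lem}\label{second}
We have $\E f_a(M)^2\le e^{n\lambda/2}$ for $t\ge1$, and $\E f_a(M)^2\le\exp(2\lambda^2n^2/t^2)$ for $t\ge6$.
\end{lem}

\begin{proof}
The first bound follows from $f_a\le e^{n\lambda/2}$ and $\E f_a=1$. For the second, put $\nu=(t-1)/2$ and $T=\Tr M^{-1}$. The moments of the inverse Wishart law \cite{vR} are
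$$
\E T=\frac a{2\nu},\qquad\E\,\Tr M^{-2}=\frac{a(n-1)}{t(t-1)(t-3)} .
$$
Since $1-x\le e^{-x}$, we have $f_a^2\le\exp(-2\nu\lambda(T-\E T))$.

For $u>0$, let $\E_u$ denote expectation for the law tilted by $e^{-uT}$, and put $\psi(u)=\E T-\E_uT$. The tilted density vanishes on the boundary of the cone. Integrating its derivative in the direction $Id$ gives $\E_u(\nu T-a/2+u\Tr M^{-2})=0$, that is,
$$
\psi(u)/u=\nu^{-1}\E_u\Tr M^{-2}.
$$
The Brascamp--Lieb inequality \cite{BL} states that for a density $e^{-\varphi}$ with positive definite Hessian $\nabla^2\varphi$, one has ${\rm Var}(T)\le\E\langle(\nabla^2\varphi)^{-1}\nabla T,\nabla T\rangle$. Here $\nabla T=-M^{-2}$. As $T$ is convex, the Hessian dominates the form $H\mapsto\nu\Tr(M^{-1}HM^{-1}H)$. Therefore
$$
\psi'(u)={\rm Var}_u(T)\le\nu^{-1}\E_u\Tr M^{-2}=\psi(u)/u .
$$
So $\psi(u)/u$ is nonincreasing, and it is bounded by its limit $\nu^{-1}\E\,\Tr M^{-2}$ at $0$. Finally,
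$$
\log\E f_a^2\le\int_0^{2\nu\lambda}\psi(u)\,du\le2\nu\lambda^2\,\E\,\Tr M^{-2}\le\frac{2\lambda^2n^2}{t^2}.
$$
\end{proof}

\begin{proof}[Proof of Theorem~\ref{exist}]
Let $Z$ be an $n\times n$ Gaussian matrix. Combining \eqref{Sz} with the estimate $\PP(s_1(Z)\le x/\sqrt n)\le Cx$ of \cite{Ed}, we have, with probability at least $0.99$,
\begin{equation}\label{rigid}
s_i(Z)\ge ci/\sqrt n\qquad\text{for all }i\le n .
\end{equation}
This proves the theorem for bounded $D$, so assume that $D$ is large. Take $\lambda=D/(50n)$ and $M=Z^tZ$. On the event \eqref{rigid},
$$
\Tr(M+\lambda Id)^{-1}\le\sum_{i\ge1}\frac1{c^2i^2/n+\lambda}\le\frac{C_4n}{\sqrt D}
$$
and
$$
f_n(M+\lambda Id)=e^{n\lambda/2}\det(Id+\lambda M^{-1})^{1/2}\le e^{D/100+C\sqrt D}\le2^{D/2}.
$$
Let $\tilde f(M)$ be equal to $f_n(M)$ if $f_n(M)\le2^{D/2}$ and $\Tr M^{-1}\le C_4n/\sqrt D$, and to $0$ otherwise. By the definition of $f_n$, the two estimates above give $\E\tilde f(M)\ge0.99$.

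Let $Y$ be the average of $\tilde f(G_\sigma^tG_\sigma)$ over the $2^D$ sets in the statement. If $Y>0$, one of these sets satisfies both required bounds.

Let $\sigma,\sigma'$ share $a=n-t$ columns, with $t\ge1$. By rotation invariance, the conditional expectation of $f_n(G_\sigma^tG_\sigma)$ given these columns depends only on their Gram matrix. It is then the likelihood ratio for this principal submatrix, which is $f_a$. By conditional independence,
$$
\E\,\tilde f(G_\sigma^tG_\sigma)\tilde f(G_{\sigma'}^tG_{\sigma'})\le\E f_a^2 .
$$
For two independent uniform members of our family, $t$ is binomial with parameters $D$ and $1/2$, so $\PP(t<D/4)\le e^{-D/8}$. Separating the cases $t=0$, $1\le t<D/4$ and $t\ge D/4$, Lemma~\ref{second} gives
$$
\E Y^2\le2^{-D/2}+e^{-D/8+D/100}+e^{32/2500}\le1.05 .
$$
Hence $\PP(Y>0)\ge(\E Y)^2/\E Y^2\ge0.99^2/1.05>9/10$.
\end{proof}

\end{document}
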